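# Tapered random autoencoders: contraction and edge-of-chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a randomly initialized autoencoder is a contraction of its whole input space. Berlyand, Sarapin, Shmalo, Slavin and Sodin found the critical weight variance (local edge-of-chaos) for the Jacobian at one input, and asked for a version that is uniform in the input. We show how far such an improvement can go.

Consider a deep LeakyReLU autoencoder with $L$ layers whose width changes by a fraction $\varepsilon\ge 1/L$ per layer. We prove that its Lipschitz constant exceeds the Jacobian norm at a fixed input by a factor $\exp\Theta\big(L\sqrt{\varepsilon\log(e/\varepsilon)}\big)$. For comparable widths, the uniform statement holds with error $\sqrt{\log L/L}$, and a linear taper from $N$ to $N/2$ shows that this order is optimal. For every fixed compression ratio per layer the uniform statement is false, for both ReLU and LeakyReLU.

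## 1 Introduction

### 1.1 Contracting autoencoders: why does the shape matter?

An autoencoder is a neural network that compresses its input to a latent vector and then expands it again. With widths $n_1,\dots,n_{L+1}$, where $n_1=n_{L+1}=N$, it is the map
$$
\mathbf X=\Phi^{(L)}\circ\dots\circ\Phi^{(1)},\qquad \Phi^{(k)}(s)=\phi_\alpha(W^{(k)}s+b^{(k)}).
$$
Here $W^{(k)}$ is an $n_{k+1}\times n_k$ matrix, and $\phi_\alpha(x)=\max\{x,\alpha x\}$ acts on each coordinate. The case $\alpha=0$ is ReLU, and $0<\alpha<1$ is LeakyReLU. The layers leading to the narrowest one form the encoder $\mathbf X_E$, and the others form the decoder.

If $\operatorname{Lip}\mathbf X<1$, then every perturbation of every input is damped, and a unique fixed point attracts all inputs. For weights distributed as $N(0,\sigma^2/n_k)$, we want to know for which $\sigma^2$ this happens.

Berlyand, Sarapin, Shmalo, Slavin and Sodin [1] introduced two critical values of $\sigma^2$. The *local edge-of-chaos* (EoC) concerns the Jacobian norm $\|\mathbf J(s)\|$ at a fixed input. The *global EoC* concerns $\sup\|\mathbf X(s)\|/\|s\|$ when there are no biases. For ReLU and widths comparable to $N$, they proved that the local EoC tends to $2$ as $L\to\infty$. They raised the problem of making this uniform in $s$, so that the same threshold would govern contraction.

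We show that the cost of uniformity depends on how the encoder narrows. A narrowing layer has a kernel. Moving along it changes which neurons are active, but does not change the latent vector. These choices can be combined over many layers to produce a very large Jacobian. Our main tool for exploiting them is the Sudakov–Fernique inequality, which gives upper bounds in [1] and lower bounds here.

### 1.2 Notation and main results

All weights and biases are independent. The entries of $W^{(k)}$ are $N(0,\sigma^2/n_k)$, and those of $b^{(k)}$ are $N(0,\tilde\sigma^2)$ with $\tilde\sigma\ge0$. We fix $L\ge2$ and let $N\to\infty$ with $n_k/N\to c_k>0$. Put
$$
\chi=\frac{1+\alpha^2}{2},\qquad c_*=\min_k c_k .
$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-\tilde cN}$ for large $N$, where $\tilde c>0$ does not depend on $N$. Define $\Delta(s)$ and $\Delta$ by
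$$
\|\mathbf J(s)\|^2=\frac{(\chi\sigma^2)^L}{c_*}\,e^{\Delta(s)},\qquad (\operatorname{Lip}\mathbf X)^2=\frac{(\chi\sigma^2)^L}{c_*}\,e^{\Delta}. \tag{1.1}
$$
The first theorem is the benchmark for our lower bounds.

**Theorem 1.1.** *Let $0\le\alpha<1$.*

*(i) For any deterministic nonzero input $s=s_N$, w.o.p. $-1\le\Delta(s)\le\log L+6$.*

*(ii) If $c\le c_k\le C$ for all $k$, then w.o.p. $\Delta\le B\sqrt{L\log L}$, where $B$ depends only on $c,C>0$.*

Part (ii) gives the uniformity asked for in [1], with a much larger error than in part (i). Our main result shows that this error cannot be reduced.

Call the autoencoder *symmetric* if $L=2\ell$ and $c_k=c_{L+2-k}$. For $0<\varepsilon\le1$, call it *$\varepsilon$-tapered* if it is symmetric and
$$
\varepsilon\le\log(c_k/c_{k+1})\le2\varepsilon,\qquad k=1,\dots,\ell .
$$

**Theorem 1.2.** *Let $0<\alpha<1$. There are $b_\alpha>0$ and an absolute constant $B_0$ such that every $\varepsilon$-tapered autoencoder with $\varepsilon\ge1/L$ satisfies, w.o.p.,*
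$$
b_\alpha\,L\sqrt{\varepsilon\log(e/\varepsilon)}\ \le\ \Delta\ \le\ B_0\,L\sqrt{\varepsilon\log(e/\varepsilon)} .
$$

To express this through critical variances, let the *contraction edge* $\sigma^2_{L,\mathrm{contr}}$ be the supremum of those $\sigma^2$ for which $\limsup_N\operatorname{Lip}\mathbf X<1$ almost surely. Define the local EoC $\sigma^2_{L,\mathrm{loc}}$ in the same way from $\|\mathbf J(s_N)\|$. By (1.1) and the Borel–Cantelli lemma, bounds on $\Delta$ give bounds on the edge through the expression $\chi^{-1}c_*^{1/L}e^{-\Delta/L}$, and likewise for $\Delta(s)$.

The symmetric profile with $c_k=1-(k-1)/L$ for $k\le\ell+1$ narrows linearly from $N$ to $N/2$. It is $(1/L)$-tapered and satisfies the width assumptions of both theorems of [1].

**Corollary 1.3.** *Let $0\le\alpha<1$ and $c\le c_k\le C$. As $L\to\infty$,*
$$
\chi\sigma^2_{L,\mathrm{loc}}=1+O\Big(\frac{\log L}{L}\Big),\qquad \chi\sigma^2_{L,\mathrm{contr}}=1+O\Big(\sqrt{\frac{\log L}{L}}\Big).
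$$
*For $0<\alpha<1$ and the linear profile, $1-\chi\sigma^2_{L,\mathrm{contr}}\asymp\sqrt{\log L/L}$.*

At $\chi\sigma^2=1$, this example has $\|\mathbf J(s)\|=O(\sqrt L)$ but $\operatorname{Lip}\mathbf X=\exp\Theta(\sqrt{L\log L})$. At $\chi\sigma^2=1-\delta$, depth of order $\delta^{-1}\log(1/\delta)$ suffices for local contraction. Contraction of the whole space requires depth of order $\delta^{-2}\log(1/\delta)$.

The closest earlier results concern scalar-valued ReLU networks with input dimension $d$ and a common hidden width. The upper bound of [2] is exponential in $L$, and [3] removes this dependence for very wide networks. Dirksen et al. [4] proved that, without biases and for width $\gtrsim dL^6\log(eL)$, the Lipschitz constant has order $\sqrt{d\log(eL)}$. This exceeds the gradient norm at a fixed input by a factor $\sqrt{\log(eL)}$, the largest such gap that we know to have been proved. Rapidly narrowing random networks were used in [5] to find adversarial perturbations of a typical input.

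Our last theorem includes ReLU.

**Theorem 1.4.** *(i) For $\alpha=0$, every $\varepsilon$-tapered autoencoder satisfies $\Delta\ge b_0\varepsilon^2L$ w.o.p., where $b_0>0$ is absolute.*

*(ii) Let $0\le\alpha<1$, and let the autoencoder be symmetric with $c_{k+1}\le c_k/2$ for $k\le\ell$. Then for every $\delta>0$, w.o.p. $\Delta\ge\frac L2\log(1/\chi)-\delta$.*

*Both bounds also hold for the restriction of $\mathbf X$ to $\mathbb R^N_+$.*

**Corollary 1.5.** *Let $0\le\alpha<1$ and $0<\gamma<1$, and take the symmetric profile with $c_k=\gamma^{k-1}$ for $k\le\ell+1$. Then*
$$
\limsup_{L\to\infty}\sigma^2_{L,\mathrm{contr}}\ <\ \lim_{L\to\infty}\sigma^2_{L,\mathrm{loc}}=\frac{\sqrt\gamma}{\chi}.
$$
*For $\gamma\le1/2$ we have $\sigma^2_{L,\mathrm{contr}}\le\sqrt{\gamma/\chi}$.*

For example, a ReLU autoencoder that halves its width in each encoder layer has limiting local EoC $\sqrt2$, and contraction edge at most $1$.

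**Remark 1.1.** The global EoC does not control contraction either. For ReLU without biases, [1, Theorem 1.2] states that for each $\delta>0$, w.o.p.
$$
\sup_{s\in\mathbb R^N_+,\ \|s\|=1}\|\mathbf X(s)\|\le\Big(\frac{\sigma}{\beta_0^{(L)}}+\delta\Big)^L,\qquad
\beta_0^{(L)}=\frac{\sqrt2\,L}{1+\sum_{k<L}\sqrt{1+c_{k+1}/c_k}+c_L^{-1/2}} .
$$
For $\gamma=1/4$ we have $(\beta_0^{(L)})^2\to32/45>1/\sqrt2$. When $\sigma^2$ lies between these two numbers, the supremum decays exponentially in $L$, while the Lipschitz constant on $\mathbb R^N_+$ grows exponentially.

**Remark 1.2.** We do not determine the order of $\Delta$ for ReLU, or for equal widths. Our examples show failure of contraction, and we do not claim that they have a second fixed point.

Section 2 proves the lower bound in Theorem 1.2. Section 3 proves its upper bound and Theorem 1.1. Theorem 1.4 is proved in the Appendix.

## 2 Proof of Theorem 1.2, lower bound

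### 2.1 Auxiliary tools

By positive homogeneity, changing $\sigma$ only rescales $\mathbf X$ and the biases. Our proofs allow a different bias variance in each layer, so **from now on $\chi\sigma^2=1$**. Whenever a w.o.p. statement is used conditionally, its constants are uniform in the conditioning.

An input is *regular* for a composition of layers if no coordinate of any pre-activation vanishes. The composition is then affine near that input. For a vector $u$ without zero coordinates, put $D(u)=\operatorname{diag}(\phi_\alpha'(u_i))$.

We use Bernstein's inequality and concentration on the sphere [6]. For a standard Gaussian vector $g$ and a fixed matrix $Q\neq0$, we also use the bound [7, Lemma 1]
$$
\mathbb P\{\|Qg\|^2\le(1-t)\|Q\|_F^2\}\le\exp\big(-t^2\|Q\|_F^2/(4\|Q\|^2)\big). \tag{2.1}
$$

**Theorem 2.1** (Sudakov–Fernique inequality and Gaussian concentration, see [6]). *Let $Z_1,\dots,Z_K$ be jointly Gaussian standard normal variables with $\mathbb EZ_iZ_j\le1/2$ for $i\ne j$. Then $\mathbb E\max Z_i$ is at least the expected maximum of $K$ independent $N(0,1/2)$ variables, which is $(1+o(1))\sqrt{\log K}$ as $K\to\infty$. Moreover, $\mathbb P\{\max Z_i\le\mathbb E\max Z_i-t\}\le e^{-t^2/2}$.*

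The next lemma is a form of an observation of Hanin and Nica [8]. We prove it in Section 3.2.

**Lemma 2.2.** *Let $F:\mathbb R^{n_i}\to\mathbb R^{n_j}$ be a composition of consecutive layers, and let $\delta>0$. Uniformly in deterministic $s\ne0$ and unit $v$, w.o.p. $s$ is regular and $\|F'(s)v\|^2\ge(1-\delta)n_j/n_i$.*

This reduces the lower bounds to the encoder. Condition on the encoder, and let $s$ be regular for it with $\mathbf X_E(s)\ne0$. Apply the lemma to the decoder at $\mathbf X_E(s)$, with $v$ a top left singular vector of the encoder Jacobian $\mathbf J_E(s)$. For each $\delta>0$ we get, w.o.p.,
$$
\Delta\ge\log\|\mathbf J_E(s)\|^2-\delta. \tag{2.2}
$$

### 2.2 Outline of the proof

The main case is that of small $\varepsilon$.

**Proposition 2.3.** *For $0<\alpha<1$ there is $\varepsilon_0(\alpha)>0$ such that every $\varepsilon$-tapered autoencoder with $\varepsilon\le\varepsilon_0$ and $L\ge8\varepsilon^{-1/8}$ satisfies, w.o.p.,*
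$$
\Delta\ge\frac{L}{1300}\sqrt{\varepsilon\log(1/\varepsilon)} .
$$

The proof has four steps.

- **Step 1:** Show that signs of kernel vectors can be prescribed in all encoder layers at once.
- **Step 2:** Describe how one transposed layer changes angles, and how much it stretches the best of many vectors.
- **Step 3:** Use $T$ layers to turn one vector into exponentially many separated vectors.
- **Step 4:** Use the next $T$ layers to select a vector that has gained length. Then repeat.

The logarithm arises in Step 3. A kernel of dimension $\varepsilon n$ contains about $r^{-\varepsilon n}$ directions at mutual angles at least $r$. We may take $r$ to be a small power of $\varepsilon$, because small differences accumulate over many layers. Sudakov's inequality also underlies the lower bound of [4], where it is applied to finite differences of the output.

### 2.3 Step 1: Activation patterns from kernels

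Almost surely, each encoder matrix is onto. Choose any $u_k\in\ker W^{(k)}$ without zero coordinates, $k=1,\dots,\ell$. We invert the encoder layer by layer, as is done for narrowing LeakyReLU networks in [9].

Start from $x_{\ell+1}=\mathbf 1=(1,\dots,1)$. Given $x_{k+1}$, choose a solution of
$$
W^{(k)}x_k+b^{(k)}=\phi_\alpha^{-1}(x_{k+1}).
$$
After adding a large multiple of $u_k$, we may assume that $x_k$ has the same signs as $u_k$. The input $s=x_1$ is then regular for the encoder, $\mathbf X_E(s)=\mathbf 1$, and
$$
\mathbf J_E(s)=W^{(\ell)}D(u_\ell)W^{(\ell-1)}\cdots D(u_2)W^{(1)} .
$$
Since $\|D(u_1)\|\le1$, every unit vector $v\in\mathbb R^{n_{\ell+1}}$ satisfies
$$
\|\mathbf J_E(s)\|\ge\|A_1A_2\cdots A_\ell v\|,\qquad A_k=D(u_k)(W^{(k)})^\top. \tag{2.3}
$$
The vectors $u_k$ may depend on all the encoder weights. We will reveal the layers in the order $\ell,\ell-1,\dots,1$.

### 2.4 Step 2: One transposed layer

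Write an encoder matrix as $W=G/\sqrt{\chi n}$, where $G$ is a standard Gaussian $m\times n$ matrix. For large $N$, its kernel has dimension $d=n-m\in[\varepsilon n/2,\,2\varepsilon n]$.

In the polar decomposition $G^\top=US$, the isometry $U:\mathbb R^m\to\mathbb R^n$ is uniformly distributed and independent of $S=(GG^\top)^{1/2}$. We may therefore generate $G$ as follows. Draw a standard Gaussian $n\times d$ matrix $\Gamma$. Given $\Gamma$, let $U$ be a uniform isometry onto $(\operatorname{ran}\Gamma)^\perp$. Draw $S$ independently of $(\Gamma,U)$. Then $\ker W=\operatorname{ran}\Gamma$.

For each $a\in\mathbb S^{d-1}$, the vector $\Gamma a$ almost surely has no zero coordinate. Hence
$$
A(a)=D(\Gamma a)\,US/\sqrt{\chi n}
$$
is an admissible factor in (2.3). Put $\nu=(1-\alpha)^2/(2\pi\chi)\in(0,1/\pi)$.

**Lemma 2.4.** *There are absolute constants $\mu,B_1>0$ with the following property. Let $8\varepsilon\le t\le1$, let $v,v'\in\mathbb R^m$ be fixed unit vectors, and let $a,a'\in\mathbb S^{d-1}$ make an angle $\theta$. Each of the inequalities*
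$$
\big|\chi^{-1}\big(D(\Gamma a)Uv,\,D(\Gamma a')Uv'\big)-(1-\nu\theta)(v,v')\big|\le t, \tag{2.4}
$$
$$
\big|\big(A(a)v,\,A(a')v'\big)-(1-\nu\theta)(v,v')\big|\le3t \tag{2.5}
$$
*fails with probability at most $B_1e^{-\mu t^2n}$.*

*Proof.* The diagonal matrix $H=D(\Gamma a)D(\Gamma a')/\chi$ has i.i.d. entries in $[0,2]$. The signs of $(\Gamma a)_i$ and $(\Gamma a')_i$ differ with probability $\theta/\pi$. Thus
$$
\mathbb EH_{ii}=\chi^{-1}\big[(1-\theta/\pi)\chi+\alpha\theta/\pi\big]=1-\nu\theta .
$$
By Bernstein's inequality, $\operatorname{Tr}H/n$ is within $t/4$ of this value, with a failure probability of the required form.

Let $P$ be the projection onto $(\operatorname{ran}\Gamma)^\perp$. Since $0\le H\le2I$,
$$
|\operatorname{Tr}(HP)/m-\operatorname{Tr}H/n|\le2d/n\le t/2 .
$$
Given $\Gamma$, the vector $Uv$ is uniform on the unit sphere of $\operatorname{ran}P$. On this sphere, $x\mapsto(Hx,x)$ is $4$-Lipschitz and has mean $\operatorname{Tr}(HP)/m$. Concentration at scale $t/4$ proves (2.4) when $v=v'$. The general case follows by polarization, because $\|v+v'\|^2+\|v-v'\|^2=4$.

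The vectors $w=Sv/\sqrt n$ and $w'=Sv'/\sqrt n$ have the same Gram matrix as $G^\top v/\sqrt n$ and $G^\top v'/\sqrt n$. By Bernstein's inequality, it is entrywise within $t$ of the Gram matrix of $v,v'$, with a failure probability of the same form. Condition on $S$ and apply (2.4) to the directions of $w,w'$. The total error is at most $t(1+t)+t\le3t$. ∎

In particular, for fixed $a$ and a fixed unit vector $v$,
$$
\|A(a)v\|^2\ge1-24\varepsilon\quad\text{w.o.p.} \tag{2.6}
$$

**Lemma 2.5.** *Fix $0<h\le10^{-4}$, $\varepsilon\le1/8$ and $a\in\mathbb S^{d-1}$. Let $v_1,\dots,v_K$ be fixed unit vectors with $K\ge e^{hn}$ and $|(v_i,v_j)|\le1/2$ for $i\ne j$. Then w.o.p.*
$$
\max_i\|A(a)v_i\|^2\ge(1-8\varepsilon)(1+\sqrt h/6).
$$

*Proof.* We may assume $K=\lceil e^{hn}\rceil$. Write $G^\top=\frac{\sqrt{24}}5G'+\frac15G''$ with independent standard Gaussian matrices $G',G''$. Let
$$
I=\{i:\|G'v_i\|^2\ge(1-h)n\}.
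$$
By (2.1) and Markov's inequality, $|I|\ge K/2$ except with probability $2e^{-h^2n/4}$. Also by (2.1), $\|G''v_i\|^2\ge(1-4\sqrt h)n$ for all $i$, except with probability $Ke^{-4hn}$.

Given $G'$, put $e_i=G'v_i/\|G'v_i\|$ and $Z_i=(e_i,G''v_i)$ for $i\in I$. These are standard normal variables with covariances $(e_i,e_j)(v_i,v_j)\le1/2$. By Theorem 2.1, w.o.p. $Z_i\ge0.9\sqrt{hn}$ for some $i\in I$. For this index,
$$
\frac{\|G^\top v_i\|^2}{n}\ge\frac{24}{25}(1-h)+\frac{2\sqrt{24}}{25}\sqrt{1-h}\cdot0.9\sqrt h+\frac{1-4\sqrt h}{25}\ge1-h+0.19\sqrt h .
$$
Hence w.o.p. $\max_i\|Sv_i\|^2\ge(1+\sqrt h/6)n$. The maximizing index is a function of $S$, which is independent of $(\Gamma,U)$. It remains to apply (2.4), with $t=8\varepsilon$, to the direction of the maximizing vector $Sv_i$. ∎

### 2.5 Step 3: Branching

Set
$$
T=\lceil\varepsilon^{-1/8}\rceil,\qquad r=T^{-1/2},\qquad\eta=\varepsilon^{1/4},\qquad h=\frac{\varepsilon\log(1/\varepsilon)}{300}.
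$$
Choose $\varepsilon_0(\alpha)$ so small that, for $\varepsilon\le\varepsilon_0$,
$$
\begin{gathered}
e^{4T\varepsilon}<2,\qquad 8\varepsilon\le\eta\le1/21,\qquad10^4\varepsilon\le\sqrt h\le10^{-2},\\
4Th<\mu\eta^2,\qquad e^{-\nu\sqrt T/2}+14T\eta\le1/2 .
\end{gathered}\tag{2.7}
$$

Consider a block of $2T$ consecutive encoder layers. Denote its matrices from Step 2 by $A^{(1)}(\cdot),\dots,A^{(2T)}(\cdot)$, in the order in which they are revealed. Let $n$ now be the smallest input width in the block, so that all its input widths lie in $[n,2n]$. Every kernel has dimension at least $p=\lfloor\varepsilon n/2\rfloor$. We regard $\mathbb S^{p-1}$ as a subset of each sphere $\mathbb S^{d-1}$. Put
$$
K=\lceil e^{2hn}\rceil,\qquad M=(4K)^T .
$$

We need $M$ words $(a^j_1,\dots,a^j_T)\in(\mathbb S^{p-1})^T$ such that any two of them make an angle at least $r$ in at least $T/2$ positions. They exist by the usual random coding argument. Two independent uniform points of $\mathbb S^{p-1}$ make an angle less than $r$ with probability
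$$
\int_0^r\sin^{p-2}\theta\,d\theta\Big/\int_0^\pi\sin^{p-2}\theta\,d\theta\le r^{p-1},
$$
since the denominator is at least $2/(p-1)$. Independent uniform words therefore fail with probability at most
$$
M^2\,2^T\,r^{(p-1)T/2}=\big(32K^2r^{(p-1)/2}\big)^T .
$$
This is less than $1$ for large $N$, because $4h<\frac{\varepsilon}{64}\log(1/\varepsilon)\le\frac\varepsilon4\log(1/r)$.

Fix such words, and extend all of them by the same letter $a^j_t=a$ for $T<t\le2T$. Given a unit vector $v$ independent of the block, define
$$
v^j_0=v,\qquad v^j_t=A^{(t)}(a^j_t)\,v^j_{t-1},\qquad j=1,\dots,M .
$$
At step $t$, condition on the previous steps. Apply (2.5), with $\eta$ as its error parameter, to all pairs of normalized vectors, including equal pairs. The failure probability is at most $B_1M^2e^{-\mu\eta^2n}$. It is exponentially small, since $2\log M=4Thn+O(1)$.

Thus w.o.p. all these inequalities hold. Let $q_t$ be the absolute cosine of the angle between $v^i_t$ and $v^j_t$, and let $\theta_t$ be the angle between $a^i_t$ and $a^j_t$. Then
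$$
q_t\le\frac{(1-\nu\theta_t)q_{t-1}+3\eta}{1-3\eta}\le(1-\nu\theta_t)q_{t-1}+7\eta .
$$
By the choice of words and (2.7), for all $i\ne j$ and $T\le t\le2T$,
$$
q_t\le(1-\nu r)^{T/2}+14T\eta\le1/2 . \tag{2.8}
$$

### 2.6 Step 4: Selection

We construct sets $\{1,\dots,M\}=I_0\supset I_1\supset\dots\supset I_{2T}$, where $I_t$ depends only on the first $t$ steps.

At step $t$, divide $I_{t-1}$ into groups, of size $1$ if $t\le T$ and of size $K$ if $t>T$. Call a group *successful* if it contains an index $j$ with
$$
\frac{\|v^j_t\|^2}{\|v^j_{t-1}\|^2}\ge
\begin{cases}1-24\varepsilon,&t\le T,\\ (1-8\varepsilon)(1+\sqrt h/6),&t>T.\end{cases}
$$
Given the previous steps, each group fails with exponentially small probability. For $t\le T$ this is (2.6). For $t>T$ it is Lemma 2.5, which applies on the event that (2.8) holds at time $t-1$.

By Markov's inequality, w.o.p. at least half of the groups are successful. Keep exactly half of the groups, all successful, and put one index with the required ratio from each into $I_t$. Since $M=2^T(2K)^T$, a single index $j$ survives. By (2.7), it satisfies
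$$
\log\|v^j_{2T}\|^2\ge T\big(\sqrt h/7-34\varepsilon\big)\ge T\sqrt h/8 .
$$

The surviving vector is independent of the unrevealed layers, so its direction can start the next block. Since $\ell\ge2T$, there are at least $\ell/(4T)$ complete blocks. In the leftover layers we use (2.6). By (2.3), w.o.p. there is an input with
$$
\log\|\mathbf J_E(s)\|^2\ge\frac{\ell\sqrt h}{32}-25\varepsilon\ell\ge\frac{L\sqrt h}{70}.
$$
As $70\sqrt{300}<1300$, inequality (2.2) proves Proposition 2.3. ∎

### 2.7 The remaining values of $\varepsilon$

If $1/L\le\varepsilon\le\varepsilon_0$, then $L\ge8\varepsilon^{-1/8}$ and the proposition applies. For $\varepsilon_0<\varepsilon\le1$, it is enough to gain a constant factor in each encoder layer.

Write $G=[G_1,G_2]$, where $G_2$ is square, and take the kernel vector $u=(\mathbf 1,-G_2^{-1}G_1\mathbf 1)$. Almost surely it has no zero coordinate. Fix a unit vector $v$. Changing the sign of a column of $G_2$ changes the sign of the corresponding coordinate of $u$, and preserves all $|(G^\top v)_i|$. So the last $m$ signs of $u$ are uniform and independent of these absolute values.

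By Bernstein's inequality, $\|D(u)W^\top v\|^2$ concentrates around
$$
\frac{d+\chi m}{\chi n}=1+\frac dn\Big(\frac1\chi-1\Big).
$$
It is therefore at least $1+\varepsilon(1-\chi)/2$ w.o.p. Apply this successively in (2.3) and use (2.2). This proves the lower bound in Theorem 1.2. ∎

## 3 Proof of Theorem 1.1 and of the upper bound in Theorem 1.2

Let $F:\mathbb R^d\to\mathbb R^{m_T}$ be a composition of $T$ consecutive layers, with output widths $m_1,\dots,m_T$, weights $W_j$ and biases $b_j$. Put $M=\sum m_j$. All the upper bounds follow from one estimate.

**Proposition 3.1.** *For every integer $q\ge1$, with probability at least $1-e^{-q}$,*
$$
\log(\operatorname{Lip}F)^2\le\log\frac{m_T}{d}+2+\log\Big(2+\frac dq\Big)+3q\sum_{j=1}^T\frac1{m_j}+\frac dq\log\Big(e+\frac{eM}{d}\Big). \tag{3.1}
$$
*For a fixed input $s$, with probability at least $1-e^{-q}$, either $s$ is not regular or $\log\|F'(s)\|^2$ satisfies this bound without the last term.*

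The proof combines the sign symmetry of Wendel [10], used at a single input in [8], with a moment calculation. A related bound on the expected number of activation patterns is due to Hanin and Rolnick [11].

### 3.1 Proof of Proposition 3.1

**Step 1: Reduction to activation patterns.** For $\tau=(\tau_1,\dots,\tau_T)\in\{\pm1\}^M$, define
$$
y^\tau_1(s)=W_1s+b_1,\qquad y^\tau_j(s)=W_jD(\tau_{j-1})y^\tau_{j-1}(s)+b_j,
$$
and $J_\tau=D(\tau_T)W_T\cdots D(\tau_1)W_1$. The map $y^\tau=(y_1^\tau,\dots,y_T^\tau)$ is affine. By induction on the layers, $s$ is regular with pre-activation signs $\tau$ exactly when $\operatorname{sign}y^\tau(s)=\tau$. In that case $F'(s)=J_\tau$, and we say that $\tau$ *occurs* at $s$.

Almost surely, all coordinates of $y^\tau_1$ are nonconstant. The same holds for $y^\tau_j$ unless $D(\tau_{j-1})y^\tau_{j-1}$ is constant. Remove the finitely many hyperplanes on which a nonconstant coordinate vanishes. If a remaining point is not regular, consider the first layer with a zero pre-activation. The input of that layer is locally constant, and hence so is $F$. Thus $\operatorname{Lip}F$ is at most the largest $\|J_\tau\|$ over occurring patterns.

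**Step 2: Sign symmetry.** Let $\Omega$ be either $\mathbb R^d$ or one fixed point. An affine image of $\Omega$ meets at most $R$ open orthants of $\mathbb R^M$. For a point, $R=1$. For $\mathbb R^d$, the count of regions of a hyperplane arrangement gives
$$
R=\sum_{i\le d}\binom Mi\le(e+eM/d)^d .
$$
Let $\tilde J$ be $J_\tau$ with $\tau$ uniform and independent of the weights. We claim that, for measurable $f\ge0$,
$$
\mathbb E\sum_{\tau\text{ occurs in }\Omega}f(J_\tau^\top J_\tau)\le R\;\mathbb Ef(\tilde J^\top\tilde J). \tag{3.2}
$$

Fix $\tau$ and diagonal sign matrices $\Sigma_1,\dots,\Sigma_T$, and put $\Sigma_0=I$. The substitution $W_j\mapsto\Sigma_jW_j\Sigma_{j-1}$, $b_j\mapsto\Sigma_jb_j$ preserves the law of the network. It replaces $y^\tau_j$ by $\Sigma_jy^\tau_j$ and leaves $J_\tau^\top J_\tau$ unchanged.

In the new network, $\tau$ occurs in $\Omega$ exactly when the old set $y^\tau(\Omega)$ meets the open orthant with signs $(\Sigma_j\tau_j)_j$. This holds for at most $R$ of the $2^M$ substitutions. Averaging over them, we bound the term indexed by $\tau$ by $R\,2^{-M}\,\mathbb Ef(J_\tau^\top J_\tau)$. Summing over $\tau$ gives (3.2).

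**Step 3: Moments.** For a unit vector $v$, rotation invariance gives
$$
\|\tilde Jv\|^2\overset{d}{=}\frac{m_T}{d}\,Y_1\cdots Y_T. \tag{3.3}
$$
The $Y_j$ are independent, and $Y_j$ is the average of $m_j$ independent copies of $V=\phi_\alpha(g)^2/\chi$, where $g\sim N(0,1)$.

We have $\mathbb EV=1$. Since $\chi\ge1/2$, for each integer $k\ge1$,
$$
\mathbb EV^k\le\chi^{1-k}(2k-1)!!\le\prod_{i=1}^{k-1}(4i+2)\le\prod_{i=0}^{k-1}(1+6i).
$$
The last product is the $k$-th moment of the Gamma law with shape $1/6$ and scale $6$. Expanding $Y_j^q$ and comparing with an average of such Gamma variables, we get
$$
\mathbb EY_j^q\le\prod_{i=0}^{q-1}(1+6i/m_j)\le e^{3q^2/m_j}.
$$

Now let $g\in\mathbb R^d$ be an independent standard Gaussian vector. Projecting it on a top singular vector shows that
$$
\mathbb E_g\|\tilde Jg\|^{2q}\ge(2q-1)!!\,\|\tilde J\|^{2q}\ge(q/e)^q\|\tilde J\|^{2q}.
$$
Also $\mathbb E\|g\|^{2q}\le(d+2q)^q$. With (3.3), this gives
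$$
\mathbb E\|\tilde J\|^{2q}\le\Big[\frac{m_T}{d}\cdot e\Big(2+\frac dq\Big)\Big]^q\exp\Big(3q^2\sum_j\frac1{m_j}\Big).
$$
Both assertions now follow from (3.2) and Markov's inequality. ∎

### 3.2 Consequences

*Proof of Lemma 2.2.* A layer with nonzero input has independent nondegenerate centered Gaussian pre-activations. Its output vanishes with probability at most $2^{-m_j}$. Hence $s$ is regular w.o.p. Apply (3.2) with $\Omega=\{s\}$ and with $f(Q)$ the indicator of $(Qv,v)<(1-\delta)m_T/d$. The right side is exponentially small, by (3.3) and Bernstein's inequality. ∎

*Proof of Theorem 1.1(i).* Applying Lemma 2.2 to the $N$ basis vectors gives $\|\mathbf J(s)\|_F^2\ge N/2$ w.o.p. The rank of $\mathbf J(s)$ is at most $\min n_k$, so $\Delta(s)\ge-1$. Proposition 3.1 with $q=\lfloor c_*N/L\rfloor$ gives, w.o.p.,
$$
\log\|\mathbf J(s)\|^2\le5+\log(2+L/c_*)+o(1)\le6+\log(L/c_*).\qquad∎
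$$

*Proof of Theorem 1.1(ii).* Suppose that the widths of $F$ differ by a factor at most $\Lambda$. Taking $q=\lceil d\sqrt{\log(eT)/T}\rceil$ in (3.1), we get, w.o.p.,
$$
\log(\operatorname{Lip}F)^2\le\log(m_T/d)+B(\Lambda)\sqrt{T\log(eT)}. \tag{3.4}
$$
Apply this to $F=\mathbf X$ and use $c_*\le1$. ∎

*Proof of the upper bound in Theorem 1.2.* Split the network into at most $2\varepsilon L$ blocks of at most $\lceil1/\varepsilon\rceil$ layers. For large $N$, the widths within a block differ by a factor at most $e^5$. Add the bounds (3.4) over the blocks. The terms $\log(m_T/d)$ sum to zero, and each remaining term is $O\big(\sqrt{\varepsilon^{-1}\log(e/\varepsilon)}\big)$. ∎

**Remark 3.1.** For equal widths, the linear growth of $\|\mathbf J(s)\|^2$ in $L$ was found in [12]. For unequal widths, the factor $1/c_*$ in (1.1) is forced by the rank. The right-edge formula in [1, Proposition 3.1] appears to have $c_k$ where $1/c_k$ is needed. This does not affect the theorems of [1], and we have not used that formula.

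## 4 Appendix

### A: Proof of Theorem 1.4(i), ReLU case

The network without biases is $\lim_{t\to\infty}\mathbf X(ts)/t$. As observed in [4], its Lipschitz constant is at most that of $\mathbf X$. The same holds on $\mathbb R^N_+$. We therefore assume in Appendices A and B that there are no biases.

ReLU cannot be inverted, so we work forward through the encoder, using the following lemma.

**Lemma 4.1.** *Let $\mathcal C\subset\mathbb R^n$ and $\mathcal S\subset\mathbb R^m$ be compact and convex. Let $G\in\mathbb R^{m\times n}$, $g\in\mathbb R^n$ and $\xi\in\mathbb R^m$ be independent and standard Gaussian. Then*
$$
\mathbb P\{G\mathcal C\cap\mathcal S=\emptyset\}\le2\,\mathbb P\{(g,y)\le\operatorname{dist}(\|y\|\xi,\mathcal S)\text{ for all }y\in\mathcal C\}.
$$

The proof is in Appendix C.

**Step 1: A prescribed pattern.** With a small absolute constant $a>0$, put
$$
\lambda=\varepsilon/8,\qquad\rho=a\varepsilon^2,\qquad\beta=\rho\sqrt\lambda,\qquad\omega=\frac{\beta}{\sqrt2\,(1+\lambda)} .
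$$
Start with $z_1=\mathbf 1/\sqrt N$ and $\mathcal K_1=(0,\infty)^N$. In layer $k$, write $G=\sqrt{n_k/2}\,W^{(k)}$ and $h=Gz_k$. Define
$$
E_k=\{i:h_i>-\rho\},\qquad z_{k+1}=h_+/\|h_+\|,
$$
$$
\mathcal K_{k+1}=\{(Gx)_+:\ x\in\mathcal K_k,\ Gx>0\text{ on }E_k,\ Gx<0\text{ off }E_k\}.
$$
We discard the exponentially unlikely event $h_+=0$. In words, we follow the constant input and ask that its barely inactive neurons be switched on.

Each $\mathcal K_k$ is a convex cone. The prescribed pattern occurs at a positive input exactly when $\mathcal K_{\ell+1}\ne\emptyset$. Let
$$
\mathcal C_k=\{y\perp z_k:\ \|y\|\le\rho,\ z_k+y\in\overline{\mathcal K_k}\}.
$$
We prove the following by induction.

$(\mathrm H_k)$ *For an independent standard Gaussian vector $g$, w.o.p. some $y\in\mathcal C_k$ has $(g,y)\ge\omega\sqrt{n_k}$.*

For $k=1$, let $y$ be the projection of $\rho\operatorname{sign}(g)/\sqrt N$ onto $z_1^\perp$. Its coordinates are at most $2\rho/\sqrt N$ in absolute value, so $y\in\mathcal C_1$. Moreover, $(g,y)/\sqrt N$ concentrates around $\rho\sqrt{2/\pi}>\omega$.

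**Step 2: The target set.** Assume $(\mathrm H_k)$, and write $n=n_k$, $m=n_{k+1}$, $E=E_k$, $z'=z_{k+1}$. For large $N$ we have $n\ge(1+\varepsilon)m$. Let $g'\in\mathbb R^m$ be an independent standard Gaussian vector, and let $P_E$ be the coordinate projection onto $E$. For $\zeta\in\mathbb R^m$, put
$$
w(\zeta)=\big(P_E(h+\zeta)-h_+\big)/\|h_+\| .
$$
Let $\mathcal S$ be the compact convex set of all $\zeta$ such that
$$
\begin{gathered}
\|\zeta\|\le\sqrt m,\qquad h+\zeta\ge\rho\text{ on }E,\qquad h+\zeta\le-\rho\text{ off }E,\\
\|w(\zeta)\|\le(1-\lambda/8)\rho,\qquad(g',w(\zeta))\ge(1+\lambda/2)\,\omega\sqrt m .
\end{gathered}
$$

Suppose that $\zeta=Gy\in\mathcal S$ for some $y\in\mathcal C_k$, and write $w=w(\zeta)$. The vector $G(z_k+y)=h+\zeta$ has the prescribed signs strictly, so $z'+w\in\overline{\mathcal K_{k+1}}$. For $\rho\le\lambda/8$, the vector
$$
y'=\frac{z'+w}{1+(w,z')}-z'=\frac{w-(w,z')z'}{1+(w,z')}
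$$
belongs to $\mathcal C_{k+1}$. Since $(g',z')$ is standard normal and $|(w,z')|\le\rho$, w.o.p. $(g',y')\ge\omega\sqrt m$.

It remains to show that $G\mathcal C_k$ meets $\mathcal S$ w.o.p. Condition on the earlier layers, $h$ and $g'$. This fixes both sets $\mathcal C_k$ and $\mathcal S$, while $G$ remains standard Gaussian on $z_k^\perp$. By Lemma 4.1, $(\mathrm H_k)$ and convexity of the distance, it suffices to prove that w.o.p.
$$
\operatorname{dist}(t\xi,\mathcal S)^2<(1+\varepsilon)\,\omega^2m\qquad\text{for }t\in\{0,\rho\}. \tag{4.1}
$$

**Step 3: A point of the target set.** Take
$$
\zeta=t\xi+P_E(\beta g'-\lambda t\xi)+e,
$$
where $e_i$ is the correction of least absolute value that enforces the constraint on $(h+\zeta)_i$. With $\Xi_i=2+|\xi_i|+|g'_i|$, we have
$$
|e_i|\le\rho\,\Xi_i\,\mathbf 1\{|h_i|\le\rho\,\Xi_i\}.
$$
The coordinates of $P_Eh-h_+$ satisfy the same bound. Since $h_i$ is standard normal and independent of $\Xi_i$,
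$$
\mathbb E\,\Xi_i|e_i|=O(\rho^2),\qquad\mathbb Ee_i^2=O(\rho^3),\qquad\mathbb P\{i\in E\}=\tfrac12+O(\rho).
$$
The sums below have i.i.d. subexponential terms, and $\|h_+\|^2/m$ concentrates around $1/2$. Bernstein's inequality gives, w.o.p. and with absolute implied constants,
$$
\begin{aligned}
\|\zeta-t\xi\|^2/m&\le\tfrac12(\beta^2+\lambda^2\rho^2)+O(\rho^3)=(1+\lambda)^3\omega^2+O(\rho^3),\\
\|w(\zeta)\|^2&\le(1-\lambda)^2\rho^2+\beta^2+O(\rho^3)=(1-\lambda+\lambda^2)\rho^2+O(\rho^3),\\
(g',w(\zeta))/\sqrt m&\ge\beta/\sqrt2-O(\rho^2)=(1+\lambda)\omega-O(\rho^2),
\end{aligned}
$$
and $\|\zeta\|^2=O(\rho^2m)$.

Since $\rho=64a\lambda^2$ and $\omega^2\asymp\lambda\rho^2$, the three errors are $O(a\lambda\omega^2)$, $O(a\lambda\rho^2)$ and $O(a\lambda\omega)$. Also $(1+\lambda)^3\le1+\varepsilon/2$. For small $a$ we conclude that $\zeta\in\mathcal S$ and that (4.1) holds. This proves $(\mathrm H_{k+1})$.

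**Step 4: The Jacobian.** By $(\mathrm H_{\ell+1})$, w.o.p. the pattern occurs at some positive input $s$. Then $\mathbf J_E(s)=J_\ell$, where $J_0=I$ and $J_k=P_{E_k}W^{(k)}J_{k-1}$. We claim that w.o.p.
$$
\|J_k\|_F^2\ge(1+\rho/4)^k\,n_{k+1}.
$$
Assume this for $k-1$. The matrix $J_{k-1}$ is independent of $W^{(k)}$, and w.o.p. its operator norm is bounded independently of $N$. By (2.1) and a union bound, for each $\delta>0$, w.o.p. every row of $W^{(k)}J_{k-1}$ has squared length at least $(1-\delta)\,2\|J_{k-1}\|_F^2/n_k$. Since $\mathbb P\{h_i>-\rho\}\ge\frac12+\frac\rho3$, w.o.p. $|E_k|\ge(1+\rho/2)n_{k+1}/2$. The claim follows for small $\delta$.

The matrix $J_\ell$ has $n_{\ell+1}$ rows, so $\|\mathbf J_E(s)\|^2\ge(1+\rho/4)^\ell$. Now (2.2) completes the proof. ∎

### B: Proof of Theorem 1.4(ii)

We show that some positive input activates every neuron of the encoder. Put $\mathcal K_1=(0,\infty)^N$ and $\mathcal K_{k+1}=W^{(k)}\mathcal K_k\cap(0,\infty)^{n_{k+1}}$. Let $\mathcal C_k$ be the intersection of $\overline{\mathcal K_k}$ with the closed unit ball.

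We claim that for every $\eta>0$ and an independent standard Gaussian vector $g$, w.o.p. some $y\in\mathcal C_k$ has $(g,y)\ge(1-\eta)\sqrt{n_k/2}$. For $k=1$, take $y=g_+/\|g_+\|$.

For the inductive step, write $m=n_{k+1}$, let $g'\in\mathbb R^m$ be an independent standard Gaussian vector, and fix a small $\eta>0$. For $\kappa>0$, set
$$
\mathcal S=\{\kappa(g'_++\eta\mathbf 1+\eta p):\ p\ge0,\ \|p\|\le\sqrt m\}.
$$
Every $\zeta\in\mathcal S$ has positive coordinates, and $\|\zeta/\kappa-g'_+\|\le2\eta\sqrt m$. Hence w.o.p. all $\zeta\in\mathcal S$ satisfy $(g',\zeta)/\|\zeta\|\ge(1-O(\eta))\sqrt{m/2}$. So it suffices to show that $G\mathcal C_k$ meets $\mathcal S$ w.o.p., where $G=\sqrt{\chi n_k}\,W^{(k)}$.

Choose $p=\xi_+$, which is admissible w.o.p. The corresponding point satisfies, w.o.p.,
$$
\|\xi-\zeta\|^2/m\le1-\kappa\eta+O(\kappa^2),\qquad\|\zeta\|^2/m=O(\kappa^2).
$$
For small $\kappa$, convexity gives $\operatorname{dist}(t\xi,\mathcal S)^2\le(1-\kappa\eta/2)m$ for all $0\le t\le1$. Since $n_k/2\ge(1-o(1))m$, Lemma 4.1 and the inductive hypothesis, used with $\kappa\eta/8$ in place of $\eta$, complete the step.

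Thus w.o.p. $\mathcal K_{\ell+1}\ne\emptyset$, and some positive input has $\mathbf J_E(s)=W^{(\ell)}\cdots W^{(1)}$. Apply the transpose of this product to a fixed unit vector and use (2.1). For each $\delta>0$, w.o.p. $\|\mathbf J_E(s)\|^2\ge(1-\delta)\chi^{-\ell}$. The result follows from (2.2). ∎

### C: Proof of Lemma 4.1

We may assume that both sets are nonempty. Gordon's min–max inequality [13], in the form of [14, Theorem 3], states that for continuous $\psi$,
$$
\mathbb P\Big\{\min_{\|u\|=1}\max_{y\in\mathcal C}\big[(u,Gy)+\psi(u)\big]<0\Big\}\le2\,\mathbb P\Big\{\min_{\|u\|=1}\max_{y\in\mathcal C}\big[(g,y)+\|y\|(\xi,u)+\psi(u)\big]\le0\Big\}.
$$
Take $\psi(u)=-\min_{\zeta\in\mathcal S}(u,\zeta)$. By strict separation, the event on the left is $G\mathcal C\cap\mathcal S=\emptyset$.

For every $y\in\mathcal C$, $\zeta\in\mathcal S$ and unit $u$, the expression on the right is at least $(g,y)-\big\|\,\|y\|\xi-\zeta\big\|$. The event on the right therefore implies $(g,y)\le\operatorname{dist}(\|y\|\xi,\mathcal S)$ for all $y\in\mathcal C$. ∎

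## References

[1] L. Berlyand, R. Sarapin, Y. Shmalo, V. Slavin, S. Sodin. Randomly initialized autoencoders: fixed points and edge-of-chaos. arXiv:2608.14638.

[2] P. Geuchen, D. Stöger, T. Telaar, F. Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356.

[3] S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.

[4] S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, revised version.

[5] A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS, 2020.

[6] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018; S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

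[7] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28 (2000).

[8] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys. 376 (2020).

[9] Q. Nguyen, M. C. Mukkamala, M. Hein. Neural networks should be wide enough to learn disconnected decision regions. ICML, 2018.

[10] J. G. Wendel. A problem in geometric probability. Math. Scand. 11 (1962).

[11] B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.

[12] J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. NeurIPS, 2017.

[13] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math. 1317, Springer, 1988.

[14] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.
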